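\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Growth Exponents for the Lipschitzian Regularity of Minimizing
Trajectories in Problems with Delayed Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Torres proved that, under coercivity and growth conditions of Tonelli--Morrey
type, the non-abnormal optimal controls of a Lagrange problem are bounded,
however fast the Lagrangian grows in the control. We ask how much of this
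survives when the data also depend on delayed values of the control, the delays
spanning a space of dimension $\rho\ge3$ over the rationals. Let the Lagrangian
grow at least like the power $p$ of the control and at most like the power $q$.
Under coercivity and a Tonelli--Morrey condition in the state, non-abnormal
optimal controls are bounded if $q/p\le(\rho-1)/(\rho-2)$. For convex
Lagrangians and control-affine dynamics it is enough that
$1/p-1/q\le1/(\rho-2)$, where $q=\infty$ is allowed. Both conditions are sharp
for every such set of delays, provided the time interval is at least six times
as long as the largest delay. Beyond either threshold there is a smooth problem
of the corresponding class, with dynamics $\dot x=u$, which has an unbounded
optimal control and a Lavrentiev gap. The nonconvex example also satisfies
Torres's condition on the time derivative; this is not claimed for the convex one.
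\end{abstract}

\section{Introduction}

Given delays $0=h_0<h_1<\dots<h_m$, associate with a control $u(\cdot)$ the vector
\[
U(t)=\bigl(u(t),u(t-h_1),\dots,u(t-h_m)\bigr).
\]
We consider the minimization of $\int_a^bL(t,x(t),U(t))\dt$ along the solutions
of $\dot x=\varphi(t,x,U)$ with prescribed endpoints, and we ask when the
minimizing controls are essentially bounded. A positive answer makes the
minimizing trajectories Lipschitzian and excludes a Lavrentiev gap between
integrable and bounded controls. Such information is needed in order to apply
results on delayed problems which are formulated for Lipschitzian trajectories,
such as \cite{FOT}.

Without delays the question has a long history. Unbounded derivatives occur even
for polynomial Lagrangians \cite{BM}. Conditions excluding them were obtained by
Clarke and Vinter for the calculus of variations and for linear dynamics
\cite{CV85,CV90}, and by Sarychev and Torres for control-affine dynamics
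\cite{ST}; see \cite{BeMa} for more recent work. General nonlinear dynamics were
treated by Torres \cite{T}, whose result reads as follows.

\begin{theorem}[Torres, $m=0$]\label{t:torres}
Let $L\ge\theta(\|\varphi\|)$, with $\theta$ superlinear and bounded below, and
let $\|\varphi\|\to\infty$ as $\|u\|\to\infty$. Suppose that, for some constants
$c$ and $k$,
\[
|L_t|,\ \|L_x\|\le c|L|+k,\qquad \|\varphi_t\|\le c\|\varphi\|+k,\qquad
\|(\varphi_i)_x\|\le c|\varphi_i|+k .
\]
Then every minimizing control which is not an abnormal extremal control is
essentially bounded.
\end{theorem}

In \cite{T} this is an instance of a principle: given coercivity, hypotheses that
make the maximum principle applicable are regularity conditions. The theorem puts
no upper bound on the growth of $L$ in $u$, and convexity plays no role in it.
Delayed controls are a natural test of the principle. The changes of time used in
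\cite{T} do not preserve delays, but a maximum principle remains valid, in
integral form \cite{WZ,BV}.

We find the exact range in which the principle holds in this setting, in terms of
the growth of $L$. Let $\rho$ be the dimension of the rational span of the delays.
We assume throughout that $\rho\ge3$, and that
$c\|u(t)\|^p-C\le L\le C(1+\|U(t)\|^q)$. Under coercivity and a Tonelli--Morrey
condition in $x$, Theorem~\ref{t:main} gives the boundedness of non-abnormal
minimizing controls if
\begin{equation}\label{e:nc}
\frac qp\le\frac{\rho-1}{\rho-2},
\end{equation}
or if $L$ is convex in $U$, $\varphi$ is affine in $U$, and
\begin{equation}\label{e:cv}
\frac1p-\frac1q\le\frac1{\rho-2}.
\end{equation}
The cases of equality are included. Theorems~\ref{t:ex1} and~\ref{t:ex2} show that
neither condition can be weakened, for any choice of the delays, when
$b-a\ge6h_m$. In particular, for convex control-affine problems one can do without
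an upper bound on $L$, as in Theorem~\ref{t:torres}, exactly when $p\ge\rho-2$.
For nonconvex problems no value of $p$ is large enough, even if all the growth
conditions of Theorem~\ref{t:torres} hold. To our knowledge these thresholds are
new.

The reason for them is that the delays join the instants of $[a,b]$ into a graph
which grows like $\Z^{\rho-1}$. Condition \eqref{e:cv} is the one that Hirsch and
Sch\"affner \cite{HS} proved to be sufficient for the local boundedness of scalar
minimizers of multiple integrals in dimension $\rho-1$, where its sharpness goes
back to the examples of Giaquinta and Marcellini \cite{G,M}. We borrow from
\cite{HS} the idea of adapting the cut-off function to the minimizer. The Sobolev
inequalities used there are not available, because our Lagrangian need not control
any difference of values of $u$. Their place is taken by an inequality for trees
(Lemma~\ref{l:tree}), a discrete relative of the fact that branched transport to a
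full-dimensional set has infinite cost at the critical exponent \cite{X,DS}. The
examples rest on a system of coalescing particles, which plays the part of the
shortest stationary spanning forests of Bramson, Zeitouni and Zerner \cite{BZZ}.
The convex example derives its gap from a duality argument in the manner of Zhikov
\cite{Zh}.

The problem is stated in Section~\ref{s:form}. Section~\ref{s:ext} proves the
maximum principle that we need for unbounded controls, and Section~\ref{s:graph}
studies the graph of the delays. The regularity theorem is in
Section~\ref{s:reg} and the examples are in Section~\ref{s:ex}.

\section{Formulation of Problem $\mathbf{(P)}$}\label{s:form}

Put $h=h_m$ and $\Gamma=\Z h_1+\dots+\Z h_m$. This is a free abelian group of rank
$\rho$, dense in $\R$. We write
\[
d=\rho-1\ge2 .
\]
Controls take values in $\R^r$, are represented by finite Borel functions, and are
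extended by zero outside $[a,b]$. To controls $u,v,w$ correspond the vectors
$U,V,W$ of their delayed values. A point of $\R^{r(m+1)}$ is written
$U=(u_0,\dots,u_m)$.

\medskip\noindent\textbf{Problem $\mathbf{(P)}$.}
\begin{gather*}
I[x(\cdot),u(\cdot)]=\int_a^bL(t,x(t),U(t))\dt\longrightarrow\min,\\
x(\cdot)\in W_{1,1}([a,b];\R^n),\qquad u(\cdot)\in L_1([a,b];\R^r),\\
\dot x(t)=\varphi(t,x(t),U(t))\ \text{ a.e.},\qquad x(a)=A,\quad x(b)=B .
\end{gather*}
A minimizer is understood to have finite cost. The functions $L$, $\varphi$, $L_x$
and $\varphi_x$ are assumed continuous. We use the following hypotheses.
\begin{description}
\item[(coercivity)] $L\ge\theta(\|\varphi\|)$, where $\theta$ is bounded below and
$\theta(s)/s\to\infty$ as $s\to\infty$.
\item[(state condition)] $\|L_x\|+\|\varphi_x\|\le c|L|+k$ for some constants $c,k$.
\item[($(p,q)$-growth)] Here $1\le p<\infty$ and $p\le q\le\infty$. For $x$ in any
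bounded set there are $c,C>0$ such that
$c\|u_0\|^p-C\le L(t,x,U)\le C(1+\|U\|^q)$. If $q=\infty$, the upper bound is
omitted.
\end{description}
We call $(P)$ \emph{convex} if $L$ is convex in $U$ and $\varphi$ is affine in $U$.
Below, $c$ and $C$ denote positive constants which may change from line to line.

\begin{remark}
Coercivity gives $\|\varphi\|\le L+C$, so the state condition follows from the
conditions on $L_x$ and $\varphi_x$ in Theorem~\ref{t:torres}. No differentiability
in $t$ is assumed.
\end{remark}

In Sections~\ref{s:ext} and~\ref{s:reg} we add a constant to $L$ so that $L\ge1$.
Coercivity, the state condition and Gronwall's inequality then give
\begin{equation}\label{e:tube}
\|\varphi\|+\|L_x\|+\|\varphi_x\|\le CL,\qquad
L(t,x,U)\le e^{C\|x-x'\|}L(t,x',U).
\end{equation}

\section{Minimizers and Extremals}\label{s:ext}

Changing an unbounded control at time $t$, even to a bounded value, also changes
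the integrand at the times $t+h_j$, and may make the cost infinite. We therefore
restrict the variations.

\begin{definition}
A control $v$ is a \emph{tame variation} of $u$ if $U$ and $V$ are both essentially
bounded on the set $\{t\in[a,b]:U(t)\ne V(t)\}$. Let $H=\psi_0L+\psi\cdot\varphi$.
An admissible pair $(x,u)$, together with multipliers $\psi_0\le0$ and
$\psi\in W_{1,1}$ which are not both zero, is an \emph{extremal} if
$\dot\psi=-H_x$ along it and
\begin{equation}\label{e:max}
\int_a^b\bigl[H(t,x,V,\psi_0,\psi)-H(t,x,U,\psi_0,\psi)\bigr]\dt\le0
\end{equation}
for every tame variation $v$. The control $u$ is an \emph{abnormal extremal control}
if it belongs to an extremal with $\psi_0=0$.
\end{definition}

For $m=0$, condition \eqref{e:max} is equivalent to the usual pointwise maximality
condition. If $\varphi=u_0$ there are no abnormal extremals. Indeed, $\psi$ would be
a nonzero constant, and adding $\psi$ to $u$ on a set of positive measure on which
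all the $u(t+h_i-h_j)$ are bounded would violate \eqref{e:max}.

The proof of the next result uses the chattering device of \cite{WZ,BV}. We include
it because we have no integrable bound on the data which is uniform in the control.

\begin{proposition}\label{p:mp}
Assume coercivity and the state condition. Then every minimizer
$(\tilde x,\tilde u)$ of $(P)$ belongs to an extremal. If $(P)$ is convex, the
multipliers can be chosen so that \eqref{e:max} holds for every $v\in L_1$ for which
$L(\cdot,\tilde x,V)$ is integrable.
\end{proposition}

\begin{proof}
Let $\mathcal V$ be the class of tame variations or, in the convex case, the larger
class just described. Put $G=(L,\varphi)$ and $y=(y^0,x)$, where $y^0$ is the
accumulated cost. By \eqref{e:tube}, for each $v\in\mathcal V$ the functions
$G(t,x,V(t))$ and $G_x(t,x,V(t))$ are bounded by an integrable function of $t$ in the
tube $\|x-\tilde x(t)\|\le1$. Let $\Psi(t)$ be the transition matrix from $t$ to $b$
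of the system $\dot y=G$ linearized along the minimizer. Let $\mathcal K$ be the convex
cone generated by the vectors
\[
\Delta(v)=\int_a^b\Psi(t)\bigl[G(t,\tilde x,V)-G(t,\tilde x,\tilde U)\bigr]\dt,
\qquad v\in\mathcal V .
\]
If $z=(-1,0)$ is not interior to $\mathcal K$, there is a row vector $\pi\ne0$ with
$\pi\mathcal K\le0\le\pi z$. Then $(\psi_0,\psi(t))=\pi\Psi(t)$ are the required
multipliers.

Suppose that $z$ is interior to $\mathcal K$, and enclose it in a simplex with vertices
in $\mathcal K$. We obtain a closed ball $\mathcal B$ of radius $\delta$ about $z$,
variations $v_1,\dots,v_\ell\in\mathcal V$, and affine functions $\alpha_i\ge0$ on
$\mathcal B$ with $\sum_i\alpha_i(\xi)\Delta(v_i)=\xi$. Let $y^\xi$ solve
\begin{equation}\label{e:relax}
\dot y=G(t,x,\tilde U)+\varepsilon\sum_i\alpha_i(\xi)
\bigl[G(t,x,V_i)-G(t,x,\tilde U)\bigr],\qquad y(a)=(0,A).
\end{equation}
Gronwall's inequality and dominated convergence give
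$y^\xi(b)=\tilde y(b)+\varepsilon\xi+o(\varepsilon)$, uniformly in $\xi$. Fix
$\varepsilon$ so small that the remainder is less than $\varepsilon\delta/2$, that
$\varepsilon\sum_i\alpha_i\le1$, and that $\|y^\xi-\tilde y\|\le1/2$. By Brouwer's
theorem,
\begin{quote}
$(*)$ every continuous map on $\mathcal B$ which is within $\varepsilon\delta/2$ of
$\xi\mapsto y^\xi(b)$ takes the value $\tilde y(b)+\varepsilon z$.
\end{quote}

In the convex case choose $\xi$ with $y^\xi(b)=\tilde y(b)+\varepsilon z$. The control
$\tilde u+\varepsilon\sum_i\alpha_i(\xi)(v_i-\tilde u)$ generates the $x$-component of
$y^\xi$, at a cost not exceeding $I[\tilde x,\tilde u]-\varepsilon$. This is a
contradiction.

In the general case, Dirichlet's theorem provides integers $N\to\infty$ with
$\operatorname{dist}(Nh_j,\Z)\to0$ for all $j$. Divide $\R/\Z$ into consecutive arcs of
lengths $\varepsilon\alpha_1(\xi),\dots,\varepsilon\alpha_\ell(\xi)$ and a remaining arc.
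Put $w(t)=v_i(t)$ if $Nt$ lies in the $i$th arc, and $w(t)=\tilde u(t)$ on the remaining
arc. Wherever $W\ne\tilde U$, some $V_i$ differs from $\tilde U$. Hence $W$ and
$\tilde U$ are bounded there, independently of $N$ and $\xi$.

Outside a set whose measure tends to zero uniformly in $\xi$, the points $N(t-h_j)$ all
lie in the same arc, so that $W(t)$ is the corresponding $V_i(t)$ or $\tilde U(t)$.
Moreover, the indicator of the $i$th arc, evaluated at $Nt$, tends weakly$^*$ to
$\varepsilon\alpha_i(\xi)$, uniformly in $\xi$. Thus the primitive of the difference
between $G(t,x,W)$ and the right side of \eqref{e:relax}, evaluated along $y^\xi$, tends
to zero uniformly in $t$ and $\xi$. By Gronwall's inequality the endpoint generated by
$w$ tends to $y^\xi(b)$ uniformly in $\xi$, and for fixed $N$ it is continuous in $\xi$.
For large $N$, $(*)$ yields an admissible control of cost
$I[\tilde x,\tilde u]-\varepsilon$, again a contradiction.
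\end{proof}

\section{The Graph of the Delays}\label{s:graph}

For $\gamma\in\Gamma$ let $|\gamma|_\Gamma$ be the least number of terms $\pm h_j$ with
sum $\gamma$. We use the following form of Wiener's ergodic theorem \cite{W},
\cite[Ch.~6]{Kr}: for an ergodic measure-preserving action of $\Z^d$ on a probability
space, the averages of an integrable function over the cubes $\{-R,\dots,R\}^d$ converge
almost everywhere to its mean.

\begin{lemma}\label{l:count}
Let $J=[0,2h)$.
\begin{enumerate}
\item[(i)] For each bounded interval $J'$ there is $C$ such that, for all $t\in\R$ and
$R\ge1$, at most $CR^d$ elements with $|\gamma|_\Gamma\le R$ satisfy $t+\gamma\in J'$.
\item[(ii)] If $g\ge0$ is integrable on $\R$, then for almost every $t$
\[
\limsup_{R\to\infty}R^{-d}\sum_{|\gamma|_\Gamma\le R}g(t+\gamma)\le C\int g,
\]
with $C$ independent of $g$.
\item[(iii)] For $t\in J$ and $R\ge1$, at least $cR^d$ elements with
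$|\gamma|_\Gamma\le R$ satisfy $t+\gamma\in J$.
\item[(iv)] Points $t,t+\gamma\in J$ can be joined within $J$ by $|\gamma|_\Gamma$ steps
of the form $\pm h_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a basis $\gamma_0,\dots,\gamma_d$ of $\Gamma$. An element with
$|\gamma|_\Gamma\le R$ has coordinates $O(R)$. Given its last $d$ coordinates, the
condition $t+\gamma\in J'$ leaves boundedly many choices for the first. This is (i).
For (ii), apply Wiener's theorem to $\sum_{i\in\Z}g(t+i\gamma_0)$ on the circle
$\R/\gamma_0\Z$. The rotations by $\gamma_1,\dots,\gamma_d$ act ergodically on it.

For (iii), choose $d+1$ rationally independent delays. Any integer combination of the
last $d$ of them, with coefficients bounded by $R'\ge1$, can be completed by a multiple
of the first, with coefficient $O(R')$, so that $t+\gamma\in J$. This settles large $R$,
and for bounded $R$ we use $\gamma=0$.

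For (iv), reorder a shortest representation of $\gamma$. While steps of both signs
remain, take a positive one from a point of $[0,h)$ and a negative one from a point of
$[h,2h)$. The remaining steps lead monotonically to $t+\gamma$.
\end{proof}

Call two distinct points of $[a,b]$ \emph{adjacent} if their difference has the form
$h_i-h_j$. This defines a graph of bounded degree. By (i), its balls of radius $R\ge1$
have at most $C_0R^d$ points, for a constant $C_0$.

Let $g\ge1$ be a finite integrable Borel function on $[a,b]$, and put
$\omega=g^{-1/(d-1)}\le1$. For $t,s\in[a,b]$ let $D_t(s)$ be the infimum of
$\sum_{i=0}^\ell\omega(s_i)$ over all paths $t=s_0,\dots,s_\ell=s$ in the graph; it is
$+\infty$ if there is no path. Thus $D_t(t)=\omega(t)$, and
\begin{equation}\label{e:lip}
D_t(s)\le D_t(s')+\omega(s)\qquad\text{for adjacent }s,s'.
\end{equation}
For a fixed $t$ write
\[
S(\sigma)=\{s:D_t(s)\le\sigma\},\qquad N(\sigma)=\#S(\sigma),\qquad
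E(\sigma)=\sum_{s\in S(\sigma)}g(s).
\]

\begin{lemma}\label{l:finite}
For almost every $t$, all the sets $S(\sigma)$ are finite, and
$\sum_sg(s)e^{-\varepsilon D_t(s)}<\infty$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
We may assume that the component of $t$ is infinite. Let $b_k$ be the maximum of $g$ on
the points at graph distance exactly $k$ from $t$. Extending $g$ by zero, we have for
every integer $M$
\[
\sum_{k\le R}b_k\le M(R+1)+\sum_{|\gamma|_\Gamma\le2R}(g\one_{g>M})(t+\gamma).
\]
Since $d\ge2$, Lemma~\ref{l:count}(ii) shows that $\sum_{k\le R}b_k=o(R^d)$ for almost
every $t$. So at least half of the indices $k\in[R,2R)$ satisfy a common bound
$b_k=o(R^{d-1})$, and
\[
\sum_{R\le k<2R}b_k^{-1/(d-1)}\longrightarrow\infty .
\]
A path from $t$ to a point $s$ at distance $R$ meets all the spheres of smaller radius.
Hence $D_t(s)/\log R\to\infty$ as $R\to\infty$, uniformly in $s$. By
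Lemma~\ref{l:count}(ii), the sum of $g$ over the ball of radius $R$ is $O(R^d)$. Both
assertions follow.
\end{proof}

The next lemma says that a large set $S(\sigma)$ forces a large average of $g$. The
logarithm in its proof is what allows equality in \eqref{e:nc} and \eqref{e:cv}.

\begin{lemma}\label{l:tree}
For every $K>0$ there is $C_K$, independent of $t$ and $\sigma>0$, such that
\[
N(\sigma)\le\frac{E(\sigma)}K+C_K\exp\bigl(C_K\sigma^{1-1/d}\bigr)
\]
whenever $S(\sigma)$ is finite.
\end{lemma}

\begin{proof}
Write $N=N(\sigma)$ and $E=E(\sigma)$, and assume $N\ge2C_0$. For each $s\ne t$ in
$S(\sigma)$ choose as its parent an adjacent point $s'$ for which \eqref{e:lip} is an
equality. This makes $S(\sigma)$ a tree with root $t$. Let $\Phi(s)$ be the number of
descendants of $s$, itself included. Then
$\sum_s\Phi(s)\omega(s)=\sum_sD_t(s)\le\sigma N$. Since $\omega^{1-1/d}g^{1/d}=1$,
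H\"older's inequality gives
\begin{equation}\label{e:holder}
\sum_s\Phi(s)^{1-1/d}\le(\sigma N)^{1-1/d}E^{1/d}.
\end{equation}

Let $R=2^i$, $i\ge0$, satisfy $C_0R^d\le N/2$. At least $N/2$ points of the tree are
farther than $R$ from $t$. Each of them has $R$ ancestors within $R$ generations. A given
point $s$ is such an ancestor of at most $\min\{\Phi(s),C_0R^d\}$ points. Therefore
\[
\sum_s2^{-i}\min\{\Phi(s),C_02^{id}\}\ge N/2 .
\]
We sum over the allowed values of $i$. As $d\ge2$, we have
$\sum_{i\ge0}2^{-i}\min\{\Phi,C_02^{id}\}\le C\Phi^{1-1/d}$, and so
\[
N\log\frac N{2C_0}\le C\sum_s\Phi(s)^{1-1/d}.
\]
If $N>E/K$, this and \eqref{e:holder} yield
$\log(N/2C_0)\le CK^{1/d}\sigma^{1-1/d}$.
\end{proof}

\section{The General Regularity Result}\label{s:reg}

\begin{theorem}\label{t:main}
Let $\rho\ge3$, and assume coercivity, the state condition and $(p,q)$-growth. Suppose
that either
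\begin{enumerate}
\item[(a)] $q/p\le(\rho-1)/(\rho-2)$; or
\item[(b)] $(P)$ is convex and $1/p-1/q\le1/(\rho-2)$.
\end{enumerate}
Then every minimizing control $\tilde u$ of $(P)$ which is not an abnormal extremal
control is essentially bounded. The trajectory $\tilde x$ and its adjoint multipliers are
Lipschitzian.
\end{theorem}

\begin{proof}
Take the multipliers of Proposition~\ref{p:mp}. By hypothesis we may scale them so that
$\psi_0=-1$. Put
\[
\Lambda(t,U)=L(t,\tilde x(t),U)-\psi(t)\cdot\varphi(t,\tilde x(t),U),\qquad
g(t)=1+\|\tilde u(t)\|^p .
\]
The function $g$ is integrable, and coercivity gives $|\psi\cdot\varphi|\le L/2+C$. Hence
\begin{equation}\label{e:Lam}
\Lambda(t,\tilde U(t))\ge c\,g(t)-C,\qquad \Lambda(t,U)\le C(1+\|U\|^q).
\end{equation}
If $q=\infty$, the second inequality is replaced by the boundedness of $\Lambda$ for
bounded $U$.

We apply Section~\ref{s:graph} to $g$ and write $f_t(s)=e^{-\varepsilon D_t(s)}$. We shall
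find $\varepsilon\in(0,1]$ and $C_1$ such that
\begin{equation}\label{e:key}
\sum_sg(s)f_t(s)\le C_1\sum_sf_t(s)\qquad\text{for almost every }t .
\end{equation}
This suffices. The two sums in \eqref{e:key} are the integrals of $E(\sigma)$ and
$N(\sigma)$ against $\varepsilon e^{-\varepsilon\sigma}\,\mathrm d\sigma$ on $(0,\infty)$,
and they are finite by Lemma~\ref{l:finite}. Lemma~\ref{l:tree} with $K=2C_1$ gives
\[
\sum_sg(s)f_t(s)\le2C_1C_K\int_0^\infty
\varepsilon\exp\bigl(C_K\sigma^{1-1/d}-\varepsilon\sigma\bigr)\,\mathrm d\sigma .
\]
The right side is finite and independent of $t$, and the left side is at least
$e^{-1}g(t)$. So $\tilde u$ is essentially bounded. The state and adjoint equations give
the last assertion.

\medskip\noindent\emph{Proof of \eqref{e:key} in case (a).}
Let $\Sigma\subset\Gamma$ be finite. For $t$ with $S=t+\Sigma\subset[a,b]$, let $v$ be
obtained from $\tilde u$ by setting its values on $S$ to zero. Define
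\[
\Delta_\Sigma(t)=\sum_s\bigl[\Lambda(s,V(s))-\Lambda(s,\tilde U(s))\bigr],
\]
where $s$ runs over the points of $[a,b]\cap\bigcup_j(S+h_j)$. We claim that
$\Delta_\Sigma\ge0$ almost everywhere. Otherwise $\Delta_\Sigma<0$ on a set $T$ of positive
measure. After shrinking $T$, its translates by the distinct elements of
$\Sigma+\{h_i-h_j\}$ are disjoint, and $\tilde u$ is bounded on them. Setting $\tilde u$ to
zero on $T+\Sigma$ is then a tame variation. It changes $\int\Lambda$ by
$\int_T\Delta_\Sigma<0$, contrary to \eqref{e:max}.

Let $\partial S$ be the set of points outside $S$ which are adjacent to $S$. The sum
defining $\Delta_\Sigma$ has at most $(m+1)\#S$ terms, and these include all $s\in S$. The
nonzero entries of the vectors $V(s)$ are values of $\tilde u$ on $\partial S$, and each
point of $\partial S$ occurs at most $m+1$ times. There are countably many sets $\Sigma$.
So, by \eqref{e:Lam}, for almost every $t$ and every finite $S\subset(t+\Gamma)\cap[a,b]$,
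\[
\sum_{s\in S}g(s)\le C\,\#S+C\sum_{s\in\partial S}g(s)^{q/p}.
\]
Take $S=S(\sigma)$ and integrate against
$\varepsilon e^{-\varepsilon\sigma}\,\mathrm d\sigma$. By \eqref{e:lip}, a point $s$ can
belong to $\partial S(\sigma)$ only if $D_t(s)-\omega(s)\le\sigma<D_t(s)$. We obtain
\[
\sum_sgf_t\le C\sum_sf_t+C\varepsilon\sum_sg^{q/p}\omega f_t .
\]
Condition (a) says that $q/p\le1+1/(d-1)$, so $g^{q/p}\omega\le g$. For small
$\varepsilon$ the last term can be absorbed, which gives \eqref{e:key}.

\medskip\noindent\emph{Proof of \eqref{e:key} in case (b).}
Let $f:[a,b]\to[0,1]$ be a Borel function with
\begin{equation}\label{e:slow}
f(s')\le e^{\varepsilon\omega(s)}f(s)\qquad\text{for adjacent }s,s',
\end{equation}
and put $v=(1-f)\tilde u$. Given $s\in[a,b]$, let $f_j,g_j,\omega_j,u_j$ be the values of
$f,g,\omega,\tilde u$ at $s-h_j$. We only consider indices with $s-h_j\ge a$, since the
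other entries of $\tilde U(s)$ and $V(s)$ vanish. Put $\bar f=\max_jf_j$ and
$\delta_j=1-f_j/\bar f$, with $\delta_j=0$ if $\bar f=0$. Then
\[
V(s)=(1-\bar f)\,\tilde U(s)+\bar f\,Y(s),\qquad Y(s)=(\delta_ju_j)_j .
\]
By \eqref{e:slow}, $\bar f\le e^\varepsilon f_j$ and $\delta_j\le\varepsilon\omega_j$.
Condition (b) therefore gives
\[
\|\delta_ju_j\|\le\varepsilon\,g_j^{1/p-1/(d-1)}\le\varepsilon\,g_j^{1/q}.
\]
Hence $\Lambda(s,Y(s))\le C+C\varepsilon\sum_jg_j$, also when $q=\infty$, and the same
bound holds for $L(s,\tilde x(s),Y(s))$. By convexity $L(\cdot,\tilde x,V)$ is integrable,
so \eqref{e:max} applies to $v$. Using convexity again,
\[
0\le\int_a^b\bar f\,\bigl[\Lambda(s,Y)-\Lambda(s,\tilde U)\bigr]\,\mathrm ds
\le C\int f+C\varepsilon\int fg-c\int fg .
\]
For a small fixed $\varepsilon$ we conclude that
\begin{equation}\label{e:global}
\int fg\le C_1\int f\qquad\text{for every $f$ satisfying \eqref{e:slow}.}
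\end{equation}

Let $T\subset[a,b]$ be a Borel set on which $t\mapsto\sum_sg(s)f_t(s)$ is bounded, and put
$f_T(s)=\sum_{t\in T\cap(s+\Gamma)}f_t(s)$. By \eqref{e:lip} each $f_t$ satisfies
\eqref{e:slow}, and so does $\min\{1,\kappa f_T\}$ for $\kappa>0$. Insert this function in
\eqref{e:global}, divide by $\kappa$ and let $\kappa\downarrow0$. Monotone convergence
gives $\int f_Tg\le C_1\int f_T$. By translation invariance of Lebesgue measure, this reads
\[
\int_T\sum_sg(s)f_t(s)\dt\le C_1\int_T\sum_sf_t(s)\dt .
\]
In view of Lemma~\ref{l:finite} and the freedom in the choice of $T$, this proves
\eqref{e:key}.
\end{proof}

\section{Two Examples}\label{s:ex}

In this section the delays are arbitrary with $\rho\ge3$, and $b-a\ge6h$. We take
$n=r=1$, $a=0$, and
\begin{equation}\label{e:basic}
I[u]=\int_0^bL(t,U(t))\dt\longrightarrow\min,\qquad
\dot x=u,\quad x(0)=0,\quad x(b)=B .
\end{equation}
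This problem satisfies the state condition and has no abnormal extremals. Both Lagrangians
below satisfy
\begin{equation}\label{e:pq}
c\|U\|^p-C\le L(t,U)\le C(1+\|U\|^q),
\end{equation}
so they are coercive in the delayed values of the control as well as in its present value.

\begin{theorem}\label{t:ex1}
Let $1<p<q<\infty$ and $q/p>(\rho-1)/(\rho-2)$. There are $B\in\R$ and a $C^\infty$
Lagrangian satisfying \eqref{e:pq} and $|L_t|\le C$, such that \eqref{e:basic} has a
minimizing control $\tilde u$ which is essentially unbounded on every subinterval of
$[0,2h]$. Moreover $I[\tilde u]<0$, while $I[u]\ge0$ for every $u\in L_q$.
\end{theorem}

\begin{theorem}\label{t:ex2}
Let $1<p<q<\infty$ and $1/p-1/q>1/(\rho-2)$. There are $B\in\R$ and a $C^\infty$
Lagrangian satisfying \eqref{e:pq}, with $L_{UU}$ positive definite, such that
\eqref{e:basic} has a unique minimizing control $\tilde u$. Moreover $I[\tilde u]<h/2$,
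while $I[u]\ge h$ for every $u\in L_q$. In particular $\tilde u$ is essentially unbounded.
\end{theorem}

If \eqref{e:nc} or \eqref{e:cv} fails with $p=1$ or $q=\infty$, it still fails for a
slightly larger $p$ and a large finite $q$. The two theorems therefore cover all the
exponents left out by Theorem~\ref{t:main}. The case $q=\infty$ gives the following.

\begin{corollary}
Let $\rho\ge3$, $b-a\ge6h$ and $p\ge1$. The non-abnormal minimizing controls of all convex
problems satisfying coercivity, the state condition and $(p,\infty)$-growth are essentially
bounded if and only if $p\ge\rho-2$.
\end{corollary}

\subsection{Coalescing Particles}

Let $J=[0,2h)$. The \emph{distance} between $t,t'\in J$ will now be $|t-t'|_\Gamma$, and
$+\infty$ if $t-t'\notin\Gamma$. A \emph{simple set} is a finite union of intervals of the
form $[t_1,t_2)$. Put $R_k=16^k$ for $k\ge1$.

Choose intervals $J_k=[t_1,t_2)\subset J$ such that every point of $J$ is within distance
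$R_k$ of $J_k$. The interval $J$ always has this property. By the density of $\Gamma$ and
compactness, any fixed subinterval has it for all large $k$. We can therefore arrange that
every subinterval of $J$ contains $J_k$ for infinitely many $k$.

Divide $J_k$ into finitely many intervals shorter than
$\min\{|\gamma|:0<|\gamma|_\Gamma\le R_k\}$. Going through them in order, select the points
whose distance from all previously selected points exceeds $R_k$. The result is a nonempty
simple set $M_k\subset J_k$. Its points are more than $R_k$ apart, and every point of $J$ is
within distance $2R_k$ of it.

One particle is born at each point of $J$. The particles move in stages $k=1,2,\dots$, and
stage $k$ consists of $2R_k$ steps. A particle which begins the stage at $t$ follows a
shortest path in $J$ from $t$ to $M_k$, one step $\pm h_j$ at a time, and then waits. Such a
path exists by Lemma~\ref{l:count}(iv). We take the first one in a fixed ordering of the
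finite sequences of steps. Thus, in each stage, finitely many sequences are used, each on a
simple set of starting points. Stage $k$ ends at step $s_k<3R_k$, and we put $s_0=0$.

Let $N_s(t)$ be the number of particles at $t$ after $s$ steps. The particles move by
piecewise translations, so
\begin{equation}\label{e:mass}
\int N_s(t)\dt=2h .
\end{equation}
Consider a particle born within distance $R_k/4$ of a point $z\in M_k$. Since
$s_{k-1}<R_k/4$, it begins stage $k$ at distance less than $R_k/2$ from $z$, and so it ends
the stage at $z$. By Lemma~\ref{l:count}(iii), each point of $M_k$ then carries at least
$cR_k^d$ particles, and these travel together from then on. Applying this to the preceding
stage (the case $k=1$ being trivial), we get
\begin{equation}\label{e:clump}
N_s(t)=0\quad\text{or}\quad N_s(t)\ge cR_k^d,\qquad s_{k-1}\le s\le s_k .
\end{equation}

Let $T_k$ be the simple set of points occupied at some step $s\in[s_{k-1},s_k]$. Then
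$T_1=J$ and $T_k\supset M_k$. By \eqref{e:mass} and \eqref{e:clump}, $T_k$ has measure at
most $CR_k^{1-d}$. Hence $k(t)=\sup\{k:t\in T_k\}$ is finite for almost every $t\in J$. We
discard the exceptional null set and its translates by $\Gamma$. Put $R(t)=R_{k(t)}$ on $J$,
and $k(t)=R(t)=0$ outside $J$. Then $R(\cdot)$ is essentially unbounded on every subinterval
of $J$, and
\begin{equation}\label{e:tail}
\int R(t)^\alpha\dt<\infty\qquad\text{for }0<\alpha<d-1 .
\end{equation}

For $1\le j\le m$ and $0\le s\le\infty$, let $F_j(t;s,\gamma)$ be the net number of passages
from $t$ to $t+h_j$ made in the first $s$ steps by the particle born at $t-\gamma$. It is
zero if $t-\gamma\notin J$, and it does not depend on $s$ once $s\ge s_{k(t)}$. Clearly
\begin{equation}\label{e:supp}
F_j(t;s,\gamma)\ne0\quad\Longrightarrow\quad
|F_j(t;s,\gamma)|\le s,\quad|\gamma|_\Gamma\le s,\quad\gamma+h_j<2h .
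\end{equation}
In stage $k$ at most $CR_k^d$ particles can reach $t$, by Lemma~\ref{l:count}(i), and each
of them crosses a given edge at most once. Therefore
\begin{equation}\label{e:flux}
\sum_\gamma|F_j(t;s,\gamma)|\le CR(t)^d .
\end{equation}
Counting arrivals and departures shows that the number
\begin{equation}\label{e:cons}
\one_J(t)\one_{\gamma=0}+\sum_{j=1}^m
\bigl[F_j(t-h_j;s,\gamma-h_j)-F_j(t;s,\gamma)\bigr]
\end{equation}
equals $1$ if the particle born at $t-\gamma$ is at $t$ after $s$ steps, and $0$ otherwise.
For $s=\infty$ it is always $0$.

The \emph{label} of $t$ consists of its \emph{level} $k(t)$ and the array
$(F_j(t;s,\gamma))_{j,s,\gamma}$. The points outside $J$ have the \emph{blank} label, of
level $0$. There are finitely many labels of each level.

\subsection{The Nonconvex Example}

The minimizing control will encode the labels. Creating a particle earns a reward, and
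carrying it forever has a finite price. Controls in $L_q$ cannot carry particles forever,
and the price of destroying one exceeds the reward.

\begin{proof}[Proof of Theorem~\ref{t:ex1}]
By hypothesis $d(1-p/q)>1$. Let $a_s=c(1+s)^{-d(1-p/q)}$ for $s\ge0$, with $c$ chosen so
that $\sum_sa_s=1$. Put $P(t)=\sum_sa_sN_s(t)$. By \eqref{e:mass} and \eqref{e:clump},
\begin{equation}\label{e:price}
\int P(t)\dt=2h,\qquad P(t)\ge cR(t)^{dp/q}.
\end{equation}

\emph{The control.} Assign distinct real numbers to the labels: $0$ to the blank label, and
a number in $(R_k^{d/q},2R_k^{d/q})$ to each label of level $k\ge1$. These numbers form a
set $\mathcal A$ without accumulation points. Let $\tilde u(t)$ be the number assigned to
the label of $t$. By \eqref{e:price}, $\tilde u\in L_p$. It vanishes outside $J$ and is
essentially unbounded on every subinterval of $J$. Put $B=\int\tilde u$.

Surround the points $z\in\mathcal A$ by disjoint open intervals $O_z$ of radius at most
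$1/2$, with $O_z\subset(R_k^{d/q},2R_k^{d/q})$ when $z$ has level $k\ge1$. Give each
$w\in O_z$ the label of $z$, and give all other real numbers the blank label. Let
$\hat F_j(w;s,\gamma)$ be the array in the label of $w$. Let $\beta(w)$ be $0$ if that
label is blank and $1$ otherwise. Then $\hat F_j$ satisfies \eqref{e:supp}, and
\eqref{e:flux} gives $\sum_\gamma|\hat F_j(w;s,\gamma)|\le C|w|^q$. For $U\in\R^{m+1}$ define
\[
c_{s,\gamma}(U)=\beta(u_0)\one_{\gamma=0}+\sum_{j=1}^m
\bigl[\hat F_j(u_j;s,\gamma-h_j)-\hat F_j(u_0;s,\gamma)\bigr].
\]
At $U=\tilde U(t)$ this is the number \eqref{e:cons}.

\emph{An identity.} Let $\lambda:\R\to[0,2]$ be a Borel function vanishing on $[3h,\infty)$,
and let $u$ be any control. Suppose that $s<\infty$, or that $s=\infty$ and $u\in L_q$. Then
\begin{equation}\label{e:null}
\int_0^{5h}\sum_\gamma\lambda(t-\gamma)\,c_{s,\gamma}(U(t))\dt
=\int_0^{5h}\lambda(t)\beta(u(t))\dt .
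\end{equation}
Indeed, the two integrands differ by $\sum_j[X_j(t-h_j)-X_j(t)]$, where
\[
X_j(t)=\sum_\gamma\lambda(t-\gamma)\hat F_j(u(t);s,\gamma).
\]
This function is bounded if $s<\infty$, by \eqref{e:supp}, and is at most $C|u(t)|^q$ in
absolute value if $s=\infty$. It vanishes for $t<0$. It also vanishes for $t+h_j\ge5h$,
because a nonzero term requires $t-\gamma<3h$ and $\gamma+h_j<2h$. So $X_j(t-h_j)$ and
$X_j(t)$ have the same integral over $[0,5h]$.

\emph{The Lagrangian.} Let $Q(U)=K(1+\|U\|^2)^{q/2}$, with $K$ so large that
$Q(U)\ge|u_0|^p$ and $Q(U)\ge2\sum_\gamma|c_{s,\gamma}(U)|$ for all $s\le\infty$. Call
$Z\in\mathcal A^{m+1}$ a \emph{pattern} if $Z=\tilde U(t)$ for some $t\in[0,b]$ which was
not discarded. The boxes $O_Z=\prod_jO_{z_j}$ are disjoint and form a locally finite family.
On the box of a pattern each $c_{s,\gamma}$ is constant, equal to $0$ or $1$, and
$c_{\infty,\gamma}=0$. Put
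\[
P_Z=\sum_{s<\infty}a_s\sum_\gamma c_{s,\gamma}(Z).
\]
Then $0\le P_Z\le Q$ on $O_Z$, and $P_Z=P(t)$ whenever $Z=\tilde U(t)$. For each pattern
choose $\zeta_Z\in C_c^\infty(O_Z)$ with $0\le\zeta_Z\le1$ and $\zeta_Z(Z)=1$. Define
\[
L_0=Q+\sum_Z\zeta_Z\,(P_Z-Q).
\]
This function is smooth, and $L_0(\tilde U(t))=P(t)$. It lies between $P_Z$ and $Q$ on the
box of a pattern $Z$, and it equals $Q$ outside these boxes. Consequently, for all $U$ and
all finite $S$,
\begin{align}
L_0(U)&\ge\sum_{s\le S}a_s\sum_\gamma\lambda_\gamma c_{s,\gamma}(U)
&&\text{if }0\le\lambda_\gamma\le1,\label{e:cal1}\\
L_0(U)&\ge\sum_\gamma\lambda_\gamma c_{\infty,\gamma}(U)
&&\text{if }0\le\lambda_\gamma\le2.\label{e:cal2}
\end{align}

We need three more smooth functions.
\begin{itemize}
\item $\kappa$ satisfies $0\le\kappa(w)\le|w|^p$, vanishes for $|w|\le1/2$, and equals
$|w|^p$ for $|w|\ge1$.
\item $\chi$ satisfies $0\le\chi\le\beta$, with $\chi=\beta$ on $\mathcal A$.
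\item $\nu:\R\to[0,2]$ satisfies $\nu>1$ on $J$, $\nu\le1$ on $[2h,\infty)$, and $\nu=0$ on
$[3h,\infty)$.
\end{itemize}
For some $\varepsilon>0$ we have $L_0(U)\ge2m\varepsilon\,\kappa(u_0)$ for all $U$. On the
box of a pattern with $z_0\ne0$ this follows from \eqref{e:price}. On the box of a pattern
with $z_0=0$ the right side vanishes, and elsewhere $L_0=Q\ge|u_0|^p$. Set
\[
L(t,U)=L_0(U)-\nu(t)\chi(u_0)+\varepsilon\sum_{j=1}^m\bigl[\kappa(u_j)-\kappa(u_0)\bigr].
\]
Then $L_t$ is bounded and $L\ge L_0/2+\varepsilon\sum_{j\ge1}\kappa(u_j)-2$, so \eqref{e:pq}
holds.

\emph{Minimality and the gap.} For $u=\tilde u$ the last sum in $L$ integrates to zero. By
\eqref{e:price},
\[
I[\tilde u]=-\int_J(\nu-1)\dt<0 .
\]
Now let $u$ be any control of finite cost, so that $u\in L_p$. Since $b-h\ge5h$, the integral
of the last term of $L$ is at least $-m\varepsilon\int_{5h}^b\kappa(u)\dt$. This is
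compensated by $\int_{5h}^bL_0(U)\dt$. Hence
\begin{equation}\label{e:lower}
I[u]\ge\int_0^{5h}\bigl[L_0(U(t))-\nu(t)\beta(u(t))\bigr]\dt .
\end{equation}
Apply \eqref{e:cal1} and \eqref{e:null} with $\lambda=\min\{\nu,1\}$ and
$\lambda_\gamma=\lambda(t-\gamma)$, and let $S\to\infty$. This gives
\[
I[u]\ge-\int_0^{5h}(\nu-1)_+\,\beta(u)\dt\ge I[\tilde u].
\]
So $\tilde u$ is a minimizer. If $u\in L_q$, apply instead \eqref{e:cal2} and \eqref{e:null}
with $\lambda=\nu$ and $s=\infty$. Then \eqref{e:lower} gives $I[u]\ge0$.
\end{proof}

\subsection{The Convex Example}

Here we write the total flux of the particles as the product of a function in $L_p$ and a
function in $L_{q'}$, where $q'=q/(q-1)$.

\begin{proof}[Proof of Theorem~\ref{t:ex2}]
Put $F_j(t)=\sum_\gamma F_j(t;\infty,\gamma)$. By \eqref{e:flux} and \eqref{e:cons},
\begin{equation}\label{e:div}
|F_j(t)|\le CR(t)^d,\qquad\sum_{j=1}^m\bigl[F_j(t-h_j)-F_j(t)\bigr]=-\one_J(t).
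\end{equation}
Define $\alpha$ by $\alpha(1/p+1/q')=d$. The hypothesis means that $\alpha<d-1$. For a large
constant $M$ put $u^*=MR^{\alpha/p}$, which belongs to $L_p$ by \eqref{e:tail}. Put
$\sigma_j=F_j/u^*$ on $J$ and $\sigma_j=0$ elsewhere. Then
$|\sigma_j|\le CM^{-1}R^{\alpha/q'}$, so $\sigma_j\in L_{q'}$. Define $\xi(t)\in\R^{m+1}$ by
\[
\xi(t)\cdot U=\sum_{j=1}^m\bigl[\sigma_j(t-h_j)u_j-\sigma_j(t)u_0\bigr].
\]

The \emph{type} of $t$ is the list of the labels of $t-h_0,\dots,t-h_m$. Its level is
$\hat k(t)=\max_jk(t-h_j)$. We have $\|\xi(t)\|^{q'}\le\mu_{\hat k(t)}$, where $\mu_0=0$ and
$\mu_k=(C/M)^{q'}R_k^\alpha$ for $k\ge1$. By \eqref{e:tail} we can fix $M$ so that
$\int\mu_{\hat k(t)}\dt\le h$. Consider the affine functions
\[
A_t(U)=\one_J(t)+\xi(t)\cdot U-\mu_{\hat k(t)} .
\]
If $u\in L_q$, the products $\sigma_ju$ are integrable and supported in $J$. Thus
$\xi(t)\cdot U(t)$ has integral zero over $[0,b]$. Together with \eqref{e:div}, this gives
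\begin{equation}\label{e:dual}
\int_0^bA_t(U(t))\dt\ge h\quad(u\in L_q),\qquad
A_t(U^*(t))=-\mu_{\hat k(t)}\quad\text{a.e.}
\end{equation}

It remains to replace $\max\{A_t,0\}$ by a function which is smooth in $(t,U)$. The function
$A_t$ depends only on the type $Z$ of $t$, and we denote it by $A_Z$. It is zero at level $0$.
Let $\eta$ be a smooth convex function with $y_+\le\eta(y)\le(y+\mu_1)_+$.

Fix $k\ge1$. The first $k$ stages determine a partition of $[0,b)$ into finitely many
intervals, on each of which the type computed from these stages alone is constant. If $Z$ has
level $k$, the set of points of type $Z$ is obtained from a union of some of these intervals
by removing the simple sets $T_i+h_j$ with $i>k$. Different types of level $k$ use different
intervals. Take the closure of the union and remove only the interiors of the sets $T_i+h_j$.
The result is a compact set $K_Z$ which agrees with the set of points of type $Z$ up to a null
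set.

For each type of positive level choose a smooth function $\zeta_Z:[0,b]\to[0,1]$ equal to $1$
on $K_Z$. Its support can be taken so close to $K_Z$ that every $t$ lies in at most two
supports of any one level, and that
\begin{equation}\label{e:small}
\sum_Z\int_{\operatorname{supp}\zeta_Z\setminus K_Z}\eta\bigl(A_Z(U^*(t))\bigr)\dt<\frac h4 .
\end{equation}
The latter is possible because each integrand is integrable and each $K_Z$ is compact. Define
\[
L(t,U)=\varepsilon(1+\|U\|^2)^{p/2}+\sum_Z\zeta_Z(t)\,\eta\bigl(A_Z(U)\bigr).
\]
A term of level $k$ is at most $(1+\mu_1+\mu_k^{1/q'}\|U\|-\mu_k)_+$. It therefore vanishes
unless $\mu_k\le C(1+\|U\|^q)$. There are finitely many types of each level, so the sum is
locally finite and $L$ is smooth. Since $\mu_k$ grows geometrically and at most two terms of
each level are nonzero, the sum is at most $C(1+\|U\|^q)$. Thus \eqref{e:pq} holds, and
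$L_{UU}$ is positive definite.

For almost every $t$ we have $L(t,\cdot)\ge A_t$. By \eqref{e:dual}, $I[u]\ge h$ for every
$u\in L_q$. On the other hand, if $Z$ has level $k\ge1$, then
$\eta(A_Z(U^*(t)))=\eta(-\mu_k)=0$ almost everywhere on $K_Z$. By \eqref{e:small},
$I[u^*]<h/2$ for small $\varepsilon$.

Put $B=\int u^*$. On the closed hyperplane $\{\int u=B\}$ of $L_p$ the functional $I$ is
coercive, lower semicontinuous, and strictly convex where finite. Controls outside $L_p$ have
infinite cost. Hence there is a unique minimizer, and its cost is at most $I[u^*]<h/2$.
\end{proof}

\section{Final Remarks}

With delayed controls, coercivity and the state condition still make the maximum principle
applicable. For $\rho\ge3$ they yield Lipschitzian regularity of non-abnormal minimizers
within the ranges \eqref{e:nc} and \eqref{e:cv}, and in general not beyond them. The failure
has nothing to do with abnormality or with the nonlinearity of the dynamics. The control of
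Theorem~\ref{t:ex1} is a normal extremal with $\psi\equiv0$ for the equation $\dot x=u$, and
its data satisfy every growth condition of Theorem~\ref{t:torres}. Convexity, which is not
needed in \cite{T}, now changes the answer. For three independent delays and $p=2$, a
nonconvex Lagrangian may have an unbounded minimizing control as soon as $q>4$, whereas a
convex problem needs no upper bound on $L$.

One question is left open. Theorem~\ref{t:main} does not use the condition
$|L_t|\le c|L|+k$ of \cite{T}, and Theorem~\ref{t:ex1} shows that this condition does not
improve \eqref{e:nc}. The Lagrangian of Theorem~\ref{t:ex2} is smooth in $t$, but we have no
such bound for it. We do not know whether the bound improves \eqref{e:cv} for convex problems.

\end{document}
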